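# The Sample Complexity of a Single Concept

Claude

*Autonomous unpublished manuscript*

Nonuniform learning lets the number of examples depend on the target concept, but its known characterizations concern classes and do not say how many examples a given concept needs. This question is answered here for learners that are algorithms. Concepts are arbitrary partial functions from strings to strings, examples are noise-free, hypotheses are programs, and running time is unrestricted. Each concept $c$ is assigned a dimension $\dim(c)$, the size of its largest incompressible sample. One algorithm is shown to learn every $c$, under every distribution, from $O((\dim(c)+\log(2/\delta))/\varepsilon)$ examples. Conversely, for $\varepsilon\le 1/60$ and $\delta\le 1/4$, every algorithm needs this order of examples on *every* concept whose dimension exceeds, by a constant, twice the description length of the algorithm and its error parameters. Hence a class is nonuniformly learnable by an algorithm if and only if each of its members has finite dimension. The classes for which an algorithm can also know when to stop are characterized. For a language under a given distribution, the best exponent of $1/\varepsilon$ (counted as at least 1) is expressed through the Kolmogorov complexity of random samples.

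## 1. Introduction

In Valiant's PAC model [27] a learner sees random labeled examples of an unknown concept and must approximate it, whatever the distribution of the examples. Blumer *et al.* [6] showed that one sample size serves a whole class exactly when the class has finite VC-dimension $d$. The optimal size is now known to be $\Theta((d+\log(1/\delta))/\varepsilon)$ [11, 13]. The same formula holds for functions with arbitrarily many values, with the DS-dimension in place of the VC-dimension [8, 9, 14, 23].

Benedek and Itai [4] argued that complicated concepts should be allowed more examples than simple ones. They introduced a sample complexity $l(\varepsilon,\delta,c)$ that depends on the target $c$, and proved that it can be made finite on a class if and only if the class is a countable union of classes of finite VC-dimension. Their theorem does not say which concepts are the complicated ones. The decomposition is not unique, and any concept may be put in its first part. Indeed, a learning function may have $c$ built in. For this reason lower bounds, including those of the later nonuniform theories [7, 15], assert that *some* target is hard for a given learner.

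For an algorithm, building in a concept costs program length. We show that this suffices to give each concept a sample complexity of its own. Call a sample *compressible* if its labels can be reconstructed from its points at a cost smaller than its size, where one bit of program and one disclosed label each cost a unit. Let $\dim(c)$ be the size of the largest incompressible sample of $c$. Our main result, Theorems 3 and 4, is that the number of examples needed for $c$ is

$$\Theta\!\left(\frac{\dim(c)+\log(1/\delta)}{\varepsilon}\right)$$

for $\varepsilon\le1/60$ and $\delta\le1/4$. The upper bound is attained by one algorithm for all concepts. The lower bound holds for every probabilistic algorithm and every concept whose dimension is large compared with the description of the algorithm, $\varepsilon$, and $\delta$. No concept class is involved, and $c$ may be noncomputable and may take infinitely many values.

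It follows that there is a largest class that algorithms can learn nonuniformly, namely the concepts of finite dimension. Benedek and Itai also proved that a learning function can always be made to know when to stop. For algorithms this fails [25], and we determine the classes for which it holds.

In Section 5 we identify the learnable languages with a class studied in the theory of bounded queries [3]. We also obtain one algorithm that, given $\varepsilon$ and $\delta$, learns the language accepted by any $j$-state Turing machine from $O((j\log j+\log(2/\delta))/\varepsilon)$ examples. The learner given for Turing machines in [4] is not recursive. Relativization recovers the VC- and DS-dimensions up to constant factors. Section 6 treats a single language under a single distribution.

Throughout, hypotheses need not belong to a prescribed class, and an algorithm need not halt on a sample that is too small for its target. The second convention matters: Ryabko [24] showed that everywhere-defined computable predictors admit no computable sample bound in terms of program length.

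Compression is a familiar source of upper bounds. Littlestone and Warmuth [21] encode a sample by some of its examples, Blum and Langford [5] encode the labels given the points, and Li *et al.* [19] use Kolmogorov complexity in Occam's razor. Our definition draws on all three. What is new is that the size at which compression begins gives matching bounds for each concept.

Goldreich and Ron [12] obtained a universal learner by running all learners in parallel. That idea yields optimality without identifying the optimum. Soloveichik [25] asked for a measure by which the sample complexities of universal computable learners can be compared, and the dimension supplies one. Computable learning of classes is studied in [2, 10, 26], and Lathrop [18] showed that the halting problem is learnable from examples.

## 2. Definitions

Let $X=\{0,1\}^*$. A *concept* is a nonempty partial function $c$ from $X$ to $X$. A *language* is a total concept with values in $\{0,1\}$. A *table* is a finite partial function $S$. We write $|S|$ for its number of points, $S|I$ for its restriction to $I$, and $S-x$ for the table with the point $x$ removed. A *sample* of $c$ is a finite sequence of examples $\langle x,c(x)\rangle$. Its distinct examples form a table $S\subseteq c$.

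A *hypothesis* is a program $h$. For a distribution $D$ on $\operatorname{dom}c$, its *error* is $D\{x:h(x)\ne c(x)\}$, where failure to halt counts as a wrong answer. A *learning algorithm* is a probabilistic Turing machine $M$ that receives rationals $\varepsilon,\delta\in(0,1)$ and a sample. It *succeeds* if it halts with a hypothesis of error at most $\varepsilon$.

*Effective nonuniform learnability.* Let $l_M(\varepsilon,\delta,c)$ be the least $l_0$ such that, for every $l\ge l_0$ and every $D$, the algorithm $M$ succeeds on $l$ independent examples with probability at least $1-\delta$. It is infinite if there is no such $l_0$. A class $C$ is *effectively nonuniformly learnable* if, for some $M$, this number is finite for all $\varepsilon,\delta$ and all $c\in C$.

We write $K(z\mid u)$ for conditional prefix complexity [20] and $\log$ for the binary logarithm. Besides the usual rules for concatenating descriptions, we use two facts: $\sum_z2^{-K(z\mid u)}\le1$, and the relation $K(z\mid u)\le k$ is r.e. The letters $b$ and $B$ denote constants that depend only on the reference machine.

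*Dimension of a concept.* A *description* of a table $S$ is a pair $(I,g)$, where $I\subseteq\operatorname{dom}S$ and $g$ is a program that outputs $S$ on input $S|I$. For a string $w$ put

$$Q(S\mid w)=\min_{(I,g)}\bigl(|I|+K(I,g\mid \operatorname{dom}S,w)\bigr).$$

The table is *compressible given $w$* if $Q(S\mid w)<|S|$. This is an r.e. property. Define

$$\dim(c\mid w)=\sup\{|S|: S\subseteq c\text{ is not compressible given }w\}.$$

We omit $w$ when it is empty. Its only role is to account for information that the parameters $\varepsilon,\delta$ might carry about the target. The definition also applies when $c$ is a table.

EXAMPLE 1. For a table with values in $\{0,1\}$, a label can be replaced by a bit of program, so $Q(S)=K(S\mid\operatorname{dom}S)+O(1)$. The dimension of a language thus measures the largest set of points on which it looks like a sequence of coin tosses.

EXAMPLE 2. If a program $p$ computes $c$, then taking $I=\emptyset$ gives $\dim(c)\le K(p)+O(1)$. Section 5 shows that the dimension can be bounded even when no program computes $c$.

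## 3. Previous Results—Prediction within a Class

A *pseudo-cube* is a finite nonempty set $W$ of tables with a common domain such that, for every $S\in W$ and every point $x$ of the domain, some member of $W$ differs from $S$ at $x$ and nowhere else. The *DS-dimension* $\operatorname{DS}(C)$ is the supremum of the $n$ for which the $n$-point subtables of members of $C$ include a pseudo-cube [8, 9]. With labels 0 and 1 a pseudo-cube is a full cube, and the DS-dimension is the VC-dimension.

We use two published results. The first is Pabbaraju's density bound, which builds on [14]. Its two-label case is in [17].

THEOREM 1 [23]. *Let $W$ be a finite set of tables on a common domain $A$, with $\operatorname{DS}(W)\le k$. Then*

$$\sum_{x\in A}\bigl|\{S-x:S\in W\}\bigr|\ \ge\ (|A|-k)\,|W|.$$

Let $\pi$ map the samples of $c$ to total functions. A *leave-one-out mistake* on a sample is a position whose example is mislabeled by $\pi$ applied to the remaining examples.

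THEOREM 2 [1, Theorem 2.1]. *Suppose $\pi$ does not depend on the order of the examples and makes at most $m$ leave-one-out mistakes on every sample of $c$. Let $l$ be a positive multiple of 4. For every $D$, with probability at least $1-\delta$ over $l$ examples, the functions that $\pi$ produces from the prefixes of lengths $l/4,\dots,l-1$ have average error at most $5(m+\ln(2/\delta))/l$.*

## 4. A Necessary and Sufficient Number of Examples

We begin with the upper bound.

THEOREM 3. *There is a deterministic learning algorithm $U$ such that, for every concept $c$ and all $\varepsilon,\delta$,*

$$l_U(\varepsilon,\delta,c)\le\left\lceil\frac{80\,(d+1+\ln(1/\delta))}{\varepsilon}\right\rceil,\qquad d=\min\{\dim(c),\ \dim(c\mid\varepsilon,\delta)\}.$$

*Whenever $U$ halts, its hypothesis is total.*

The first of two lemmas links compression to the DS-dimension.

LEMMA 1. *For every $w$, fewer than half the members of a pseudo-cube are compressible given $w$.*

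*Proof.* Fix the labels of some of the points. The members that have those labels, if there are any, form a pseudo-cube on the remaining points. Since each point takes at least two labels, induction shows that a pseudo-cube on $n$ points has at least $2^n$ members.

Let $W$ be a pseudo-cube on a set $A$ of $n$ points. By the preceding paragraph, its members have at most $|W|2^{|I|-n}$ different restrictions to a set $I\subseteq A$. A pair $(I,g)$ describes at most one member for each restriction. If $|I|+K(I,g\mid A,w)\le n-1$, it therefore describes at most

$$\tfrac12|W|\,2^{-K(I,g\mid A,w)}$$

members. Finitely many such pairs account for all compressible members, and the sum of $2^{-K(I,g\mid A,w)}$ over finitely many pairs is strictly less than 1. ∎

Call a set $F$ of $(k+1)$-point tables *cube-free* if it includes no pseudo-cube. A concept or table *obeys* $F$ if all its $(k+1)$-point subtables belong to $F$.

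The compressible tables can only be enumerated, so an algorithm never knows that it has seen all the relevant ones. The next lemma lets the sample decide how long to enumerate. This works because the waiting time is determined by at most $k+1$ examples.

LEMMA 2. *Given $k$, an index of an r.e. cube-free set $F$ of $(k+1)$-point tables, and $l\ge4$ examples whose table obeys $F$, one can compute a total hypothesis with the following property. If $c$ obeys $F$, then for every $D$ and $\delta$, with probability at least $1-\delta$ its error is at most*

$$20\,(2k+1+\ln(2/\delta))/l.$$

*Proof.* Let $F_t$ be the finite part of $F$ enumerated in $t$ steps. For a table $S$ that obeys $F$, let $t(S)$ be the least $t$ such that $S$ obeys $F_t$. It is found by running the enumeration.

For a finite set $A$ of at least $k+1$ points, let $W_t(A)$ be the set of tables on $A$ that obey $F_t$. It is finite, can be computed from $t$ and $A$, and has DS-dimension at most $k$. Join each $S\in W_t(A)$ to the pairs $(x,S-x)$, $x\in A$. By Theorem 1, every subset $W$ of $W_t(A)$ has at least $(|A|-k)|W|$ neighbors. By Hall's theorem we can give each $S$ exactly $|A|-k$ of its neighbors so that no pair is given twice. Fix the lexicographically first such assignment. It depends only on $t$ and $A$.

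We define a one-inclusion predictor $\pi$, in the manner of [17]. On a sample with table $T$, compute $t(T)$ and return the following function of $x$.

1. If $x\in\operatorname{dom}T$, answer $T(x)$.
2. Otherwise put $A=\operatorname{dom}T\cup\{x\}$. If $|A|\ge k+1$ and the assignment for $W_{t(T)}(A)$ gives the pair $(x,T)$ to a table $S$, answer $S(x)$.
3. In all other cases answer 0.

This function is total recursive and does not depend on the order of the examples.

Consider a sample whose table $S$ obeys $F$. A point that occurs twice causes no leave-one-out mistake. If $|S|\le k$, there are at most $k$ mistakes. Otherwise choose a $(k+1)$-point subtable $S_0$ with $t(S_0)=t(S)$. For every $x\notin\operatorname{dom}S_0$ we have $t(S-x)=t(S)$. All such points that occur once are therefore predicted by the same assignment, the one for $W_{t(S)}(\operatorname{dom}S)$. This set contains $S$, so at most $k$ of these predictions are wrong. Counting the points of $S_0$, there are at most $2k+1$ mistakes.

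Apply Theorem 2 to the first $4\lfloor l/4\rfloor\ge l/2$ examples, and return the plurality vote of the resulting functions. Wherever the vote is wrong, at least half the functions are wrong. Its error is thus at most twice their average error. ∎

*Proof of Theorem 3.* On $l$ examples, $U$ puts $k=\lfloor\varepsilon l/80\rfloor$. It applies Lemma 2 to the set $F$ of $(k+1)$-point tables that are compressible either outright or given $(\varepsilon,\delta)$. By Lemma 1, $F$ is cube-free.

If $l\ge80(d+1+\ln(1/\delta))/\varepsilon$, then $k\ge d$, so $c$ obeys $F$. With probability at least $1-\delta$ the error is at most

$$\frac{40k}{l}+\frac{20(1+\ln(2/\delta))}{l}\le\frac\varepsilon2+\frac\varepsilon2.\qquad∎$$

Note that $U$ neither knows nor estimates the dimension of its target. We now turn to the lower bound.

THEOREM 4. *There is a constant $b$ such that the following holds for every learning algorithm $M$, every concept $c$, every string $w$, and all $\varepsilon\le1/60$ and $\delta\le1/4$. If*

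$$\dim(c\mid w)>2K(M,\varepsilon,\delta\mid w)+b,$$

*then*

$$l_M(\varepsilon,\delta,c)\ge\frac{\dim(c\mid w)+\ln(1/\delta)}{40000\,\varepsilon}.$$

A *query procedure* is a probabilistic machine that receives a finite set of points, may ask for their labels, and may halt with a hypothesis.

LEMMA 3. *Let $S$ be a table with $n$ points, and run a query procedure $P$ on $\operatorname{dom}S$ with answers from $S$. Suppose that with probability at least $1/2$ it halts, and the points of $S$ that it asked about or that its hypothesis mislabels number at most $n/30$. Then for every $w$,*

$$Q(S\mid w)\le n/2+K(P\mid w)+O(1).$$

*Proof.* Let $N$ be the number of subsets of $\operatorname{dom}S$ with at most $n/30$ points. The binary entropy of $1/30$ is less than $0.22$, so $N\le2^{0.22n}$. For one of these subsets $I$, with probability at least $1/(2N)$, the procedure asks only within $I$ and its hypothesis agrees with $S$ outside $I$.

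For a table $T$ on $\operatorname{dom}S$ that extends $S|I$, let $\mu(T)$ be the probability that $P$ asks only within $I$ and, answered from $S|I$, halts with a hypothesis that agrees with $T$ outside $I$. These events are disjoint for different $T$. Given $S|I$, their probabilities can be approximated from below. Hence the tables with $\mu(T)>1/(4N)$ can be enumerated. There are fewer than $4N$ of them, and $S$ is one of them, say the $i$th.

Let $g$ be the program that, on input $S|I$, carries out this enumeration and outputs the $i$th table. Given $\operatorname{dom}S$, the pair $(I,g)$ is specified by $P$ and by $2\lceil\log N\rceil+2$ bits for $I$ and $i$. Its cost is at most $n/30+0.44n+K(P\mid w)+O(1)$. ∎

*Proof of Theorem 4.* Write $\kappa=K(M,\varepsilon,\delta\mid w)$. Let $S\subseteq c$ be incompressible given $w$, with $n=|S|>2\kappa+b$, and let $x_1$ be its first point. We take $b\ge120$, and large enough to absorb the constants below. Abbreviate $l_M(\varepsilon,\delta,c)$ to $l_M$.

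We first show that

$$l_M>\frac{n}{30000\,\varepsilon}.\tag{1}$$

Otherwise $l=\lfloor n/(30000\varepsilon)\rfloor\ge l_M$. As in [11], use a distribution with one heavy point: with probability $60\varepsilon$ draw uniformly from $\operatorname{dom}S$, and otherwise take $x_1$. Let $P$ draw $l$ points in this way, ask for their labels, and run $M$. Since $P$ can compute $l$ from its input, $K(P\mid w)\le\kappa+O(1)$.

The expected number of uniform draws is at most $n/500$. So with probability at least $3/4$ the procedure asks about at most $1+n/125\le n/60$ points. With probability at least $3/4$ the algorithm succeeds. It then mislabels at most $n/60$ points of $S$, because each has probability at least $60\varepsilon/n$. Lemma 3 gives

$$n\le Q(S\mid w)\le n/2+\kappa+O(1),$$

contrary to the choice of $n$.

Next we show that

$$l_M\ge\frac{\ln(1/\delta)}{6\varepsilon}.\tag{2}$$

Now let $l$ be the largest integer with $(1-2\varepsilon)^l>2\delta$, and suppose that $l_M\le l$. Run $M$ on $l$ copies of $\langle x_1,c(x_1)\rangle$. For any other $x\in\operatorname{dom}c$, consider the distribution that gives $x$ probability $2\varepsilon$ and $x_1$ the rest. It produces this sample with probability $(1-2\varepsilon)^l$, and success requires the correct value at $x$. Hence the run fails to yield $h(x)=c(x)$ with probability at most $\delta/(1-2\varepsilon)^l<1/2$.

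Thus $c(x)$ is the unique value obtained with probability greater than $1/2$, and it can be found by enumerating computations. Taking $I=\{x_1\}$ gives $Q(S\mid w)\le\kappa+O(1)<n$, a contradiction. Therefore $(1-2\varepsilon)^{l_M}\le2\delta$. Since $-\ln(1-2\varepsilon)\le3\varepsilon$ and $\ln(1/(2\delta))\ge\frac12\ln(1/\delta)$, we obtain (2).

By (1) and (2), $30006\,\varepsilon\, l_M\ge n+\ln(1/\delta)$. Take the supremum over $S$. ∎

COROLLARY 1. *For every $M$, every $c$, and all $\varepsilon\le1/60$ and $\delta\le1/4$,*

$$l_U(\varepsilon,\delta,c)\le B\left(l_M(\varepsilon,\delta,c)+\frac{K(M)+\ln(1/\delta)}{\varepsilon}\right).$$

*Proof.* Take $w=(\varepsilon,\delta)$. Either $\dim(c\mid w)\le2K(M)+O(1)$ or the lower bound of Theorem 4 applies. In both cases Theorem 3 gives the claim. ∎

THEOREM 5. *A class $C$ is effectively nonuniformly learnable if and only if $\dim(c)<\infty$ for every $c\in C$.*

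*Proof.* Sufficiency is Theorem 3. If $\dim(c)=\infty$, Theorem 4 gives $l_M(1/60,1/4,c)=\infty$ for every $M$. ∎

In particular, an arbitrary union of effectively nonuniformly learnable classes is again such a class.

*Remark 1.* The learning functions of [4] receive only the sample. Theorem 5 holds for that model too. Use Lemma 2 with $k=\lfloor\sqrt l\rfloor$ and the compressible tables. Then $O(\dim(c)^2+\varepsilon^{-2}+\varepsilon^{-1}\ln(1/\delta))$ examples suffice. This learner can be made to halt on every sample by moving its search into the hypothesis, which is then total once $l\ge\max\{4,\dim(c)^2\}$.

The algorithm $U$ cannot tell its user whether the sample was large enough. We therefore consider the effective form of strong learnability [4].

DEFINITION. A class $C$ is *effectively strongly learnable* if some probabilistic machine, which receives $\varepsilon,\delta$ and requests examples one at a time, has the following property. For all $\varepsilon,\delta$ and $c\in C$ there is an $l$ such that, for every $D$, with probability at least $1-\delta$ it succeeds after requesting at most $l$ examples.

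THEOREM 6. *A class $C$ is effectively strongly learnable if and only if there is a partial recursive integer-valued function $e$ on tables such that, for every $c\in C$,*

1. *$e(S)$ is defined and $e(S)\ge\dim(S)$ for every table $S\subseteq c$;*
2. *$\sup_{S\subseteq c}e(S)<\infty$.*

*Proof.* Suppose $M$ learns $C$ strongly. Fix $\varepsilon=1/60$ and $\delta=1/8$, and let $l_c$ be its sample bound for $c$. For a nonempty table $S$, run $M$ on examples drawn uniformly from $S$. The successful runs can be enumerated together with their probabilities. Enumerate them until their total probability exceeds $3/4$. Let $\lambda(S)$ be the least $l$ such that the enumerated runs that use at most $l$ examples have probability at least $1/2$.

If $S\subseteq c\in C$, this computation ends. Also $\lambda(S)\le l_c$, because the runs that use more than $l_c$ examples have probability at most $1/8$. By Lemma 3 there is a constant $b_M$ such that $S$ is compressible whenever $|S|>\max\{b_M,60\lambda(S)\}$. Thus we may take $e(S)$ to be the largest of $b_M$ and the numbers $60\lambda(T)$, $\emptyset\ne T\subseteq S$.

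For the converse we generate and test hypotheses, as in [4]. Round $i=1,2,\dots$ is as follows.

1. Draw $\lceil40(2i+1+\ln(6/\delta))/\varepsilon\rceil$ examples, with table $S$. If $e(S)>i$, go to the next round.
2. Apply Lemma 2 with $k=i$ and the compressible $(i+1)$-point tables. Since $\dim(S)\le i$, it returns a total hypothesis $h_i$.
3. Test $h_i$ on $m_i=\lceil(32/\varepsilon)\ln(3\cdot2^i/\delta)\rceil$ new examples. Output it if it makes at most $\frac34\varepsilon m_i$ mistakes.

By the Chernoff bounds, a hypothesis of error greater than $\varepsilon$ passes with probability at most $\exp(-\varepsilon m_i/32)\le2^{-i}\delta/3$. The same bound holds for the rejection of a hypothesis of error at most $\varepsilon/2$. So the probability that a bad hypothesis is ever output is at most $\delta/3$.

Let $i_0=\max\{1,\sup_{S\subseteq c}e(S)\}$. Then $\dim(c)\le i_0$, and round $i_0$, if reached, is not skipped. By Lemma 2 its hypothesis has error at most $\varepsilon/2$, except with probability $\delta/3$. Such a hypothesis passes, except with probability $\delta/3$. The number of examples used through round $i_0$ is bounded independently of $D$. ∎

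*Remark 2.* The class of recursive languages has no such $e$. Otherwise $e$ would be defined on all 0–1 tables. Split $X$ recursively into blocks of sizes $1,2,\dots$. On the block of size $n$ take the first 0–1 table with $e(S)\ge n$, which exists by Lemma 1. The union of these tables is a recursive language on which $e$ is unbounded. This recovers the impossibility found by Soloveichik [25].

## 5. Concepts of Finite Dimension

The two bounds together give a convenient way to estimate the dimension.

LEMMA 4. *If $c$ obeys an r.e. cube-free set of $(k+1)$-point tables with index $p$, then $\dim(c)\le B(k+K(p))$.*

*Proof.* Lemma 2 gives an algorithm $M$ with $K(M)\le K(p)+O(\log(k+2))$ and $l_M(1/60,1/4,c)=O(k+1)$. Apply Theorem 4. ∎

COROLLARY 2. *A language has finite dimension if and only if, for some $n$, an algorithm given any $n$ distinct strings can enumerate fewer than $2^n$ vectors, one of which is their membership vector.*

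*Proof.* If the dimension is less than $n$, enumerate the compressible 0–1 tables on the given strings. By Lemma 1 there are fewer than $2^{n-1}$. Conversely, the vectors enumerated for increasing $n$-tuples form an r.e. cube-free set, and Lemma 4 applies. ∎

In the terminology of [3], the learnable languages are exactly those that are not *superterse*.

EXAMPLE 3. Read $x$ as the dyadic rational $0.x1$. A union of $j$ intervals obeys the set of $(2j+1)$-point 0–1 tables with at most $j$ runs of ones. This set is recursive and cube-free. The dimension is therefore $O(j)$, whatever the real endpoints are. In particular, dimension can be far smaller than program length.

EXAMPLE 4. Let an integer-valued $c$ be the pointwise limit of a uniformly recursive monotone sequence $c_0,c_1,\dots$ with index $p$. Then $c$ obeys the set of two-point restrictions of the $c_t$. On any two points these restrictions form a chain in the product order. A chain includes no pseudo-cube, since the greatest member of that pseudo-cube would have two incomparable neighbors. Hence $\dim(c)=O(K(p))$.

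This covers every r.e. language, the busy beaver function, and Kolmogorov complexity itself. A Turing machine with $j\ge2$ states over a fixed alphabet has a description of $O(j\log j)$ bits. So $U$ learns the language it accepts from $O((j\log j+\log(2/\delta))/\varepsilon)$ examples, whether or not the machine always halts.

EXAMPLE 5. On each block of Remark 2 take the first incompressible 0–1 table. The resulting language has infinite dimension and is computable from the halting problem. It is therefore many-one reducible to the set of indices of total machines. A many-one reduction transfers a learner, by translating examples and test points. Thus halting can be learned from examples by an algorithm, but totality cannot.

All our arguments relativize to an oracle $Z$, with constants independent of $Z$. Write $\dim^Z$ for the relativized dimension. The next theorem is analogous to the point-to-set principle for Hausdorff dimension [22].

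THEOREM 7. *For every class $C$,*

$$\operatorname{DS}(C)\le\min_Z\ \sup_{c\in C}\dim^Z(c)\le B(\operatorname{DS}(C)+1).$$

*Moreover, $C$ is a countable union of classes of finite DS-dimension if and only if, for some $Z$, $\dim^Z(c)$ is finite for every $c\in C$.*

*Proof.* By Lemma 1 every pseudo-cube has a member that is incompressible relative to $Z$. This gives the first inequality. If $\operatorname{DS}(C)=k<\infty$, let $Z$ be the set of $(k+1)$-point subtables of members of $C$. It is cube-free, so Lemma 4 gives the second inequality.

For a countable union, join the oracles of its parts and use Lemma 4 again. Conversely, by the first inequality the class $\{c\in C:\dim^Z(c)\le k\}$ has DS-dimension at most $k$. ∎

Every learning function on a countable domain is computable from some oracle. For such domains, the characterization of [4] is thus the relativized form of Theorem 5.

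## 6. A Single Language under a Given Distribution

Fix a language $c$ and a distribution $D$, neither of which need be computable. Define $l_M(\varepsilon,\delta,c,D)$ as before, but for this distribution only. The algorithm does not receive $D$ as an input.

*Learning exponent.* Let $\gamma_M(c,D)$ be the infimum of the numbers $\gamma>1$ such that $l_M(\varepsilon,1/4,c,D)\le\varepsilon^{-\gamma}$ for all sufficiently small $\varepsilon$. It is infinite if there are none.

*Complexity exponent.* For independent points $x_i$ drawn from $D$, put

$$H(n)=\mathbf E\,K\bigl(c(x_1)\cdots c(x_n)\mid x_1,\dots,x_n\bigr),\qquad \beta(c,D)=\limsup_{n\to\infty}\frac{\log H(n)}{\log n}.$$

Then $0\le\beta\le1$. We read $1/0$ as $\infty$.

THEOREM 8. *For every language $c$, distribution $D$, and learning algorithm $M$,*

$$\gamma_M(c,D)\ge\frac1{1-\beta(c,D)}.$$

*There is one algorithm $V$ that attains equality for all $c$ and $D$.*

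The first part uses the classical conversion of prediction into coding (see, e.g., [16]). The second uses a transductive counting argument in the manner of [5].

*Proof.* Let $\gamma>\gamma_M(c,D)$ be rational. We encode the $n$ labels in successive blocks. For $m$ a power of two, the labels in positions $m+1,\dots,\min\{2m,n\}$ are encoded from the first $m$ examples. A bounded number of initial labels are written out directly.

From the first $m$ examples form $r=3\log m$ disjoint groups of size $\lfloor m/r\rfloor$. Let $\varepsilon_m$ be the least power of two with $\varepsilon_m^{-\gamma}\le\lfloor m/r\rfloor$. Call a group *good* if $M$, with parameters $\varepsilon_m$ and $1/4$, succeeds on it with probability at least $2/3$ over its coins. For large $m$, Markov's inequality shows that a group is good with probability at least $1/4$. The probability that none is good is at most $(3/4)^r\le1/m$.

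For the first good group, let $\bar h(x)$ be the value that $M$'s hypothesis gives to $x$ with probability greater than $1/2$, if there is one. This function is partial recursive. If it does not give $c(x)$, then with probability at least $1/6$ the algorithm both succeeds and mislabels $x$. Hence $\bar h$ has error at most $6\varepsilon_m$.

Encode the block by naming the group and listing, with their labels, the positions where $\bar h$ is wrong or undefined. If no group is good, list every position. The block is independent of the first $m$ examples, so the expected length of its code is $O((1+m\varepsilon_m)\log n)$. Summing over $m$ gives

$$H(n)=O(n^{1-1/\gamma}\log^2n).$$

Thus $\beta\le1-1/\gamma$, which proves the inequality.

We now describe $V$. It divides its $l$ examples into four blocks of $n-1=\lfloor l/4\rfloor$ examples and puts $k=\lfloor\varepsilon n/16\rfloor-1$. From each of the first three blocks it builds a hypothesis. To do so it chooses a uniform position $j\in\{1,\dots,n\}$ and a uniform subset $A$ of the other positions. On input $x$ the hypothesis acts as follows.

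1. Insert $x$ at position $j$ among the points of the block, obtaining a list $u$ of $n$ points.
2. Enumerate the strings $y\in\{0,1\}^n$ with $K(y\mid u)\le k$, in an order depending only on $u$ and $k$.
3. Take the first string $y^A$ that agrees with the known labels on $A$, and output its $j$th bit.

The algorithm runs the three hypotheses in parallel on the fourth block. It returns the first that is found correct on a fraction $1-3\varepsilon/4$ or more of that block.

When $x$ is drawn from $D$, the list $u$ is independent of $(j,A)$. Fix a list $u$ whose true label string has complexity at most $k$ given $u$. There are at most $2^k$ candidates. If $A$ is a uniform subset of all $n$ positions, a candidate with $s$ wrong bits agrees with the truth on $A$ with probability $2^{-s}$. The expected number of wrong bits of $y^A$ is therefore at most

$$\sum_{s\ge1}\min\{1,2^{k-s}\}=k+1.$$

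Our pair $(j,A)$ is distributed as an independent uniform pair conditioned on $j\notin A$, an event of probability $1/2$. Hence the $j$th bit is wrong with probability at most $2(k+1)/n$.

Let $G$ be the event that the labels of the block have complexity at most $k-\log n-b$ given its points. For a suitable $b$, this event implies that the true label string of $u$ has complexity at most $k$ for every $x$ and $j$, since only $j$ and one more bit must be specified. Suppose that

$$k\ge4H(n-1)+\log n+b.\tag{3}$$

By Markov's inequality, $G$ fails with probability at most $1/4$. By the previous paragraph and Markov's inequality again, the probability that $G$ holds and the error exceeds $8(k+1)/n$ is at most $1/4$. Since $8(k+1)/n\le\varepsilon/2$, with probability at least $7/8$ one of the three hypotheses has error at most $\varepsilon/2$. The Chernoff bounds now show that $V$ fails with probability at most

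$$\tfrac18+3\exp(-\varepsilon(n-1)/32).\tag{4}$$

Finally, let $\gamma>1/(1-\beta)$ and $l\ge\varepsilon^{-\gamma}$. Then $\varepsilon n=\Omega(n^{1-1/\gamma})$, and $1-1/\gamma>\beta$. For all sufficiently small $\varepsilon$, uniformly in such $l$, condition (3) holds and (4) is at most $1/4$. ∎

## 7. Conclusions

For learners that are algorithms, the number of examples required by a concept is governed by the size of its largest incompressible sample. One algorithm achieves this number for all concepts. For small fixed bounds on $\varepsilon$ and $\delta$, another algorithm can beat it by more than a constant factor only on concepts whose dimension is at most of the order of that algorithm's description, including its parameters. The classes $\{c:\dim(c)\le k\}$ thus provide a single decomposition, of the kind introduced in [4], that serves every effectively nonuniformly learnable class.

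These results concern noise-free examples and place no bound on computation time. It remains open whether a time-bounded version of the dimension describes the number of examples that efficient algorithms need for a single concept.
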